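# THE NOISE VARIANCE AS A GEOMETRIC SERIES: A SHORT PROOF OF THE FINAL ASCENT FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wide models can generalize worse than narrower ones when their training labels are noisy. Xue, Whitecross and Mirzasoleiman explain this through a closed-form limit for the noise-dependent variance of random feature ridge regression. Their derivation uses spectral norm bounds for two random matrices, the Marchenko–Pastur law, and an integral against its density. We prove the same theorem without these ingredients. First, we rotate the random layer to bidiagonal form. Then, we check that the vector $(\rho,\rho^2,\rho^3,\dots)$ nearly solves the ridge equations for a suitable number $\rho$. The formula follows by summing a geometric series. The proof is self-contained, treats all widths together, and needs only four moments of the inputs.

## 1 INTRODUCTION

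Random feature regression is a standard model for studying how test loss depends on width. For linear features and clean labels, Yang et al. (2020) found a decreasing bias and a unimodal variance. The main theorem of Xue et al. (2022, Theorem 1) computes the additional variance caused by label noise. This term produces the *final ascent*, an eventual increase of the test loss with width.

The derivations of this formula that we know all pass through the limiting spectrum of a random matrix, or through its Stieltjes transform. However, the quantity to be computed is only the mean squared length of a vector of fitted values. Can one write that vector down and measure it? We show that one can:

*in a suitable basis, the ridge equations are solved by a geometric sequence, up to a residual that vanishes in mean square.*

A single residual estimate accounts for the randomness of both the features and the training inputs. Its probabilistic ingredients are the rotation invariance of a Gaussian vector, the mean and variance of a chi-squared variable, and the variance of an average. Section 3 states the theorem and explains the argument. Appendix A gives the complete proof.

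## 2 RELATION TO PRIOR WORK

Building on Yang et al. (2020), Xue et al. (2022) argue in three stages. They replace the sample covariance by the identity, using a seven-term matrix expansion and spectral norm bounds for the data and the features. They then apply the Marchenko–Pastur law, and finally evaluate the resulting integral. They also note that the formula is a limiting case of the results of Adlam & Pennington (2020), which rest on free probability.

The shortest alternative we know how to assemble from the literature keeps the first stage. It replaces the integral by the Stieltjes transform and its derivative, as in Dobriban & Wager (2018), and obtains that transform from a short proof such as Yaskov's (2016). This still requires concentration of a resolvent trace, a leave-one-out argument with concentration of quadratic forms, and a justification for differentiating the limit. Our proof has none of these steps.

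Closest to our method is the work on bidiagonal matrix models. The reduction in Lemma 2 is due to Golub & Kahan (1965), and its Gaussian form appears in Silverstein (1985) and Dumitriu & Edelman (2002). We include its one-paragraph proof. The idea of obtaining limit laws from such reductions goes back to Trotter (1984). Duy (2018) derives the Marchenko–Pastur law from the entrywise limit of this model, using the method of moments, a recursion for Stieltjes transforms, and Stieltjes inversion. Deift & Trogdon (2021) use the same limit to analyze conjugate gradients. Geometric solutions of constant-coefficient recurrences are also classical.

Our contribution is to insert the geometric solution directly into the *sample* ridge equations. This removes both the spectral computation and the separate stage of approximating the sample covariance in spectral norm.

## 3 THEORETICAL ANALYSIS OF THE NOISE VARIANCE

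### 3.1 THE LIMIT OF THE NOISE-DEPENDENT VARIANCE

We use the model of Xue et al. (2022). The inputs $\boldsymbol X=[\boldsymbol x_1,\dots,\boldsymbol x_n]$ are independent $\mathcal N(0,\mathbf I_d/d)$ vectors. The labels are $\boldsymbol y=\boldsymbol X^\top\boldsymbol\theta+\boldsymbol\epsilon$, with independent noise $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2\mathbf I_n)$. The first layer $\boldsymbol W\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of the data. Fitting the second layer with ridge parameter $\lambda>0$ gives the predictor $f(\boldsymbol x)=\boldsymbol x^\top\boldsymbol A\boldsymbol y$, where

$$\boldsymbol A=\boldsymbol W^\top(\boldsymbol W\boldsymbol X\boldsymbol X^\top\boldsymbol W^\top+\lambda\mathbf I)^{-1}\boldsymbol W\boldsymbol X .$$

At an independent test input $\boldsymbol x$, label noise contributes

$$\mathbf{Variance}_{\rm noise}=\mathbb E(\boldsymbol x^\top\boldsymbol A\boldsymbol\epsilon)^2=\frac{\sigma^2}{d}\,\mathbb E\|\boldsymbol A\|_F^2 .$$

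**Theorem 1** (Xue et al., 2022). *Fix $\gamma,\lambda_0>0$ and $\kappa\ge0$, and set $\lambda=\frac nd\lambda_0$ and $\sigma^2=\frac nd\kappa$. If $n,d,p\to\infty$ with $p/d\to\gamma$ and $n/d\to\infty$, then*

$$\mathbf{Variance}_{\rm noise}\longrightarrow\frac{\kappa}{2}\left(\gamma+2\lambda_0+1-\frac{\gamma^2+(3\lambda_0-2)\gamma+2\lambda_0^2+3\lambda_0+1}{\sqrt{\gamma^2+(2\lambda_0-2)\gamma+\lambda_0^2+2\lambda_0+1}}\right).\tag{1}$$

The ratio $n/d$ may diverge arbitrarily slowly. The proof is in Appendix A. As in the original proof, $\lambda_0$ is positive. For completeness, Appendix B treats $\lambda_0=0$.

### 3.2 WHY A GEOMETRIC SERIES APPEARS

Up to scale, row $j$ of $\boldsymbol A$ is the vector of fitted values for a ridge system whose right-hand side is column $j$ of $\boldsymbol W$. After rotations that bring this column to the front, the upper left corner of $\boldsymbol W$ is close to that of

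$$\boldsymbol H_\infty=\begin{pmatrix}\sqrt\gamma&-1&&\\&\sqrt\gamma&-1&\\&&\ddots&\ddots\end{pmatrix}.$$

The system $(\boldsymbol H_\infty\boldsymbol H_\infty^\top+\lambda_0\mathbf I)\boldsymbol v=\boldsymbol H_\infty\boldsymbol e_1$ is a recurrence with constant coefficients. It is solved by $v_k=\rho^k$, where

$$\sqrt\gamma\,(\rho+\rho^{-1})=1+\gamma+\lambda_0,\qquad 0<\rho<1.\tag{2}$$

There is exactly one such $\rho$, because $1+\gamma+\lambda_0>2\sqrt\gamma$. The fitted vector $\boldsymbol H_\infty^\top\boldsymbol v$ has squared length

$$g:=\sqrt\gamma\,\rho-\lambda_0\sum_{k\ge1}\rho^{2k},\tag{3}$$

and the limit in (1) is $\kappa g$. Since $\boldsymbol v$ decays geometrically, only the corner of the matrix matters. Since $\boldsymbol v$ does not depend on the inputs, the sample covariance has to be accurate on only one vector.

### 3.3 EXTENDING THE ANALYSIS TO NON-GAUSSIAN INPUTS

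The proof uses only that the vectors $\boldsymbol z_i=\sqrt d\,\boldsymbol x_i$ are independent of each other and of $\boldsymbol W$, and that for a fixed constant $K$,

$$\mathbb E(\boldsymbol z_i^\top\boldsymbol w)^2=\|\boldsymbol w\|^2,\qquad \mathbb E(\boldsymbol z_i^\top\boldsymbol w)^4\le K\|\boldsymbol w\|^4\qquad\text{for all }\boldsymbol w\in\mathbb R^d.\tag{4}$$

Gaussian inputs satisfy (4) with $K=3$. Theorem 1 therefore holds for all inputs satisfying (4), including heavy-tailed inputs with dependent coordinates.

## 4 CONCLUSION

We obtained the variance formula behind the final ascent by exhibiting an approximate solution of the ridge equations and bounding its residual. All estimates are in mean square, so they apply directly to the expectation that defines the variance. The argument relaxes the assumption on the inputs. It does rely on the Gaussian first layer and on $n/d\to\infty$, both of which are hypotheses of the original theorem.

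## A THEORETICAL RESULTS

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $\boldsymbol e_j$ for the standard basis vectors of $\mathbb R^d$. Limits are taken as in Theorem 1. Constants in $O(\cdot)$ do not depend on the dimensions or on the indices $j,k$. The numbers $\rho$ and $g$ are defined by (2) and (3).

### A.1 BIDIAGONAL FORM OF THE FIRST LAYER

**Lemma 2.** *For each $j\le d$ there are orthogonal matrices $\boldsymbol U,\boldsymbol Q$, depending only on $\boldsymbol W$, such that $\boldsymbol Q\boldsymbol e_1=\boldsymbol e_j$ and $\boldsymbol H=\boldsymbol U\boldsymbol W\boldsymbol Q$ is upper bidiagonal. The law of $\boldsymbol H$ does not depend on $j$. Its entries $H_{kk}=a_k\ge0$ and $H_{k,k+1}=-c_k\le0$, whenever these positions exist, satisfy*

$$d\,a_k^2\sim\chi^2_{p-k+1},\qquad d\,c_k^2\sim\chi^2_{d-k}.$$

*Proof.* Swapping columns $1$ and $j$ preserves the law of $\boldsymbol W$, so take $j=1$. Multiply on the left by an orthogonal matrix, chosen from the first column alone, that turns this column into $(a_1,0,\dots,0)^\top$. By independence and rotation invariance, the other columns still have i.i.d. $\mathcal N(0,1/d)$ entries. Multiply these $d-1$ columns on the right by an orthogonal matrix, chosen from their first row alone, that turns this row into $(-c_1,0,\dots,0)$. Thus $a_1$ and $c_1$ are the lengths of Gaussian vectors of dimensions $p$ and $d-1$. For the same reason as before, the lower right $(p-1)\times(d-1)$ block has i.i.d. $\mathcal N(0,1/d)$ entries. Repeat on that block until no rows or no columns remain. The later steps combine only rows $2,\dots,p$ or columns $3,\dots,d$, so they preserve the first row and column. No right multiplication involves column $1$, so $\boldsymbol Q\boldsymbol e_1=\boldsymbol e_1$. □

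### A.2 THE GEOMETRIC SOLUTION

**Lemma 3.** *Let $\boldsymbol h_k^\top$ be row $k$ of $\boldsymbol H$, and define*

$$\boldsymbol v=(\rho,\rho^2,\dots,\rho^p)^\top,\qquad \boldsymbol u=\boldsymbol H^\top\boldsymbol v,\qquad \boldsymbol r=(\boldsymbol H\boldsymbol H^\top+\lambda_0\mathbf I)\boldsymbol v-\boldsymbol H\boldsymbol e_1 .$$

*Then $\mathbb E\|\boldsymbol h_k\|^4$ and $\mathbb E\|\boldsymbol u\|^4$ are $O(1)$, and*

$$\mathbb E\|\boldsymbol r\|^2\to0,\qquad \mathbb E\|\boldsymbol u\|^2\to g .$$

*Proof.* For $k\ge1$, set $a_k$ or $c_k$ to zero if its position lies outside $\boldsymbol H$. A $\chi^2_m$ variable has mean $m$ and variance $2m$. Hence all $a_k$ and $c_k$ are uniformly bounded in $L^4$. So are $\|\boldsymbol h_k\|\le a_k+c_k$ and $\|\boldsymbol u\|\le\sum_k\rho^k\|\boldsymbol h_k\|$.

The same two moments give $a_k^2\to\gamma$ and $c_k^2\to1$ in $L^2$ for each fixed $k$. Since $(x-y)^4\le(x^2-y^2)^2$ for $x,y\ge0$, it follows that $a_k\to\sqrt\gamma$ and $c_k\to1$ in $L^4$.

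The matrix $\boldsymbol H\boldsymbol H^\top$ is tridiagonal, with diagonal entries $a_k^2+c_k^2$ and off-diagonal entries $-a_{k+1}c_k$. Put $c_0=1$, which accounts for the term $\boldsymbol H\boldsymbol e_1=(a_1,0,\dots,0)^\top$. Then for $1\le k\le p$,

$$r_k=\rho^k\delta_k,\qquad \delta_k:=a_k^2+c_k^2+\lambda_0-\rho^{-1}a_kc_{k-1}-\rho\,a_{k+1}c_k .$$

The $\delta_k$ are uniformly bounded in $L^2$. For fixed $k$, equation (2) gives

$$\delta_k\to\gamma+1+\lambda_0-\sqrt\gamma\,(\rho^{-1}+\rho)=0\quad\text{in }L^2 .$$

By dominated convergence, $\mathbb E\|\boldsymbol r\|^2=\sum_{k\le p}\rho^{2k}\,\mathbb E\delta_k^2\to0$.

Finally, multiplying the definition of $\boldsymbol r$ by $\boldsymbol v^\top$ gives

$$\|\boldsymbol u\|^2=\rho a_1-\lambda_0\|\boldsymbol v\|^2+\boldsymbol v^\top\boldsymbol r .$$

Since $\|\boldsymbol v\|$ is bounded, the expectation of the right side tends to $g$. □

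### A.3 PROOF OF THEOREM 1

**Rescaling.** Fix $j$ and take $\boldsymbol U,\boldsymbol Q,\boldsymbol H$ from Lemma 2. Define

$$\boldsymbol Z=\sqrt{d/n}\;\boldsymbol Q^\top\boldsymbol X,\qquad \boldsymbol F=\boldsymbol H\boldsymbol Z,\qquad \boldsymbol T=\boldsymbol F^\top(\boldsymbol F\boldsymbol F^\top+\lambda_0\mathbf I)^{-1}.$$

Substituting $\boldsymbol W\boldsymbol X=\sqrt{n/d}\;\boldsymbol U^\top\boldsymbol F$ and $\boldsymbol W\boldsymbol e_j=\boldsymbol U^\top\boldsymbol H\boldsymbol e_1$ into the definition of $\boldsymbol A$ gives

$$\boldsymbol t_j:=\sqrt{n/d}\;\boldsymbol A^\top\boldsymbol e_j=\boldsymbol T\boldsymbol H\boldsymbol e_1,\qquad\text{and}\qquad \mathbf{Variance}_{\rm noise}=\frac\kappa d\sum_{j=1}^d\mathbb E\|\boldsymbol t_j\|^2 .\tag{5}$$

**Bounding the residual.** We have $\boldsymbol T(\boldsymbol F\boldsymbol F^\top+\lambda_0\mathbf I)\boldsymbol v=\boldsymbol F^\top\boldsymbol v=\boldsymbol Z^\top\boldsymbol u$. Subtracting $\boldsymbol t_j$ yields

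$$\boldsymbol Z^\top\boldsymbol u-\boldsymbol t_j=\boldsymbol T(\boldsymbol r+\boldsymbol\xi),\qquad \boldsymbol\xi:=\boldsymbol H(\boldsymbol Z\boldsymbol Z^\top-\mathbf I)\boldsymbol u .\tag{6}$$

Condition on $\boldsymbol W$, which fixes $\boldsymbol Q$, $\boldsymbol H$ and $\boldsymbol u$. By (4), the conditional mean of $\boldsymbol Z\boldsymbol Z^\top$ is $\mathbf I$. Hence $\mathbb E\|\boldsymbol Z^\top\boldsymbol u\|^2=\mathbb E\|\boldsymbol u\|^2$, and

$$\xi_k=\frac1n\sum_{i=1}^n\Big[(\boldsymbol z_i^\top\boldsymbol Q\boldsymbol h_k)(\boldsymbol z_i^\top\boldsymbol Q\boldsymbol u)-\boldsymbol h_k^\top\boldsymbol u\Big]$$

is conditionally an average of independent centered terms. By Cauchy–Schwarz and (4), each term has conditional variance at most $K\|\boldsymbol h_k\|^2\|\boldsymbol u\|^2$. The fourth moment bounds of Lemma 3 now give

$$\mathbb E\|\boldsymbol\xi\|^2\le\frac Kn\sum_{k=1}^p\mathbb E\big[\|\boldsymbol h_k\|^2\|\boldsymbol u\|^2\big]=O(p/n)\to0 .$$

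Every singular value of $\boldsymbol T$ has the form $x/(x^2+\lambda_0)$ with $x\ge0$, and so is at most $1/(2\sqrt{\lambda_0})$. By (6), the triangle inequality in $L^2$ and Lemma 3,

$$\Big|\sqrt{\mathbb E\|\boldsymbol t_j\|^2}-\sqrt{\mathbb E\|\boldsymbol u\|^2}\Big|\le\frac{\sqrt{\mathbb E\|\boldsymbol r\|^2}+O(\sqrt{p/n})}{2\sqrt{\lambda_0}}\to0 .$$

The law of $\boldsymbol H$ does not depend on $j$, so $\mathbb E\|\boldsymbol t_j\|^2\to g$ uniformly in $j$. By (5), $\mathbf{Variance}_{\rm noise}\to\kappa g$.

**Summing the series.** Put $s=1+\gamma+\lambda_0$ and $D=s^2-4\gamma$. Equation (2) implies $\sqrt\gamma\,(\rho^{-1}-\rho)=\sqrt D$. Therefore

$$\sqrt\gamma\,\rho=\frac{s-\sqrt D}2,\qquad \sum_{k\ge1}\rho^{2k}=\frac{\rho}{\rho^{-1}-\rho}=\frac{\sqrt\gamma\,\rho}{\sqrt D},$$

and

$$g=\frac{s-\sqrt D}{2}\Big(1-\frac{\lambda_0}{\sqrt D}\Big)=\frac12\Big(s+\lambda_0-\frac{D+\lambda_0s}{\sqrt D}\Big).$$

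Since $D=\gamma^2+(2\lambda_0-2)\gamma+\lambda_0^2+2\lambda_0+1$ and $D+\lambda_0s=\gamma^2+(3\lambda_0-2)\gamma+2\lambda_0^2+3\lambda_0+1$, the limit $\kappa g$ is the expression in (1). □

## B THE RIDGELESS ENDPOINT

This appendix is not used in the proof of Theorem 1. Let $\lambda_0=0$, let the inputs be Gaussian, and read the inverse in $\boldsymbol A$ as a pseudoinverse. Put $m=\min(p,d)$ and assume $n>m+1$.

Almost surely $\boldsymbol W=\boldsymbol R\boldsymbol P$, where $\boldsymbol R$ has full column rank and $\boldsymbol P\in\mathbb R^{m\times d}$ has orthonormal rows. With $\boldsymbol S=\boldsymbol P\boldsymbol X\boldsymbol X^\top\boldsymbol P^\top$, we get $\boldsymbol A=\boldsymbol P^\top\boldsymbol S^{-1}\boldsymbol P\boldsymbol X$, so $\|\boldsymbol A\|_F^2=\operatorname{Tr}\boldsymbol S^{-1}$.

Each diagonal entry of $\boldsymbol S^{-1}$ is the reciprocal of the squared distance from one row of the Gaussian matrix $\boldsymbol P\boldsymbol X$ to the span of the others. It thus has law $d/\chi^2_{n-m+1}$ and mean $d/(n-m-1)$. Hence

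$$\mathbf{Variance}_{\rm noise}=\kappa\,\frac md\,\frac n{n-m-1}\to\kappa\min(\gamma,1),$$

which is the limit of the expression in (1) as $\lambda_0\downarrow0$.
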